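# The Height of the Coupling Graph Determines the Spectrum and the Cost of Accelerating Sensitivity-Based Distributed Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sensitivity-based distributed programming (SBDP), every coupled constraint belongs to one agent, which orients the coupling graph. We ask which eigenvalues the iteration can have on a given directed graph. For affine couplings and positive definite local Hessians, they fill exactly the double sector at angle more than $\pi/(2h)$ from the real axis, where $h\ge2$ is the height of the graph. For coupling strength $c$, the best extrapolation of the iterates needs $\Theta(c^h)$ iterations per digit of accuracy. On acyclic graphs of infinite height, the smallest of which is a triangle, it needs exponentially many. Deliberately delaying messages reduces this to $O(c^d)$, where $d$ is the length of the longest directed path, and this order is optimal among zero-respecting distributed methods. We also characterize the graphs on which damping always restores convergence. For linear-quadratic control with matched couplings of strength $\gamma$, the optimal horizon-independent convergence factor is $\tanh(\pi\gamma/4)$.

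## I. Introduction

Networked control and estimation problems are often solved by agents that optimize their own variables and exchange messages with their neighbors. In the SBDP method of Pierer von Esch, Völz and Graichen [1], each agent enforces its own constraints exactly and accounts for those of its neighbors through linear terms. Closely related splittings appear in linear distributed model predictive control [2], prediction-type coordination [3] and optimality condition decomposition [4]. According to [1], SBDP converges locally if the Jacobian of its iteration map has norm below one.

Several remedies exist for stronger couplings. Shorter horizons, damping and repartitioning are suggested in [1], and GMRES acceleration is used in [4]. Damping suffices when the constraints are decoupled [5]. In [6], one two-agent example has imaginary eigenvalues and another defeats damping, which motivates a transformed update called SBDP+. Message delays are tolerated on short horizons [7]. To our knowledge, it has not been asked on which networks damping and acceleration work, or at what cost.

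The undirected graph used in [1] cannot answer this question, because it does not record who owns a constraint. We therefore draw an arc $j\to i$ if a constraint of agent $i$ depends on a variable of agent $j$. Our contributions are the following:

- We determine the possible eigenvalues of SBDP on every acyclic digraph.
- We show that a common damping factor always suffices if and only if the height is one. Individual factors always suffice if and only if the digraph is acyclic, even for the general non-convex problems of [1].
- We bound the cost of extrapolation from both sides and show that suitable delays make it optimal, in some cases with an exponential gain.
- For optimal control with matched couplings, we find the sharp damping condition and the exact extrapolation factor over all horizons.

The proofs borrow classical tools. Scaling by levels goes back to Young's consistent orderings [8], and eigenvalue-free sectors are familiar from P-matrices [9]. The damping result combines the time-scale argument of Fisher and Fuller [10] with the spectrum of constraint preconditioners [11]. The upper bounds use Euler-type summation [12], and the exponential lower bound reflects the cost of analytic continuation along a strip [13].

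Section II states the problem and Section III the algorithms, which are analyzed in Section IV. Section V treats optimal control, and Section VI concludes.

*Notation:* Norms are Euclidean or spectral. The symbols $^\top$ and $^{\mathsf H}$ denote the transpose and the conjugate transpose. For $z\ne0$, $\angle z\in[0,\pi/2]$ is the angle between $z$ and the real axis. Unless stated otherwise, constants in $O$, $\Omega$ and $\Theta$ depend only on the digraph.

## II. Problem Statement

A finite set $\mathcal V$ of agents solves the nonlinear program (NLP)

$$\min_x\ \sum_{i\in\mathcal V}f_i(x_i,x_{\mathcal N_i})\quad\text{s.t.}\quad g_i(x_i,x_{\mathcal N_i})=0,\quad i\in\mathcal V,\tag{1}$$

with $C^3$ data, where $\mathcal N_i$ is the set of neighbors of $i$. Let $L_i=f_i+\lambda_i^\top g_i$ and $p=(x,\lambda)$. At a KKT point $p^*$, put

$$H=\nabla^2_{xx}\textstyle\sum_iL_i,\qquad D_i=\nabla^2_{x_ix_i}L_i,\qquad D=\operatorname{diag}(D_i).$$

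Split the constraint Jacobian as $A=B+C$, where $B=\operatorname{diag}(B_i)$ and $B_i=\nabla_{x_i}g_i$.

**Assumption 1.** The matrices $A$ and $B_i$ have full row rank, $H$ is positive definite on $\ker A$, and $D_i$ is positive definite on $\ker B_i$.

These are the assumptions of [1]. Inequalities with strict complementarity are covered as well, since the active set is locally constant [1, Lemma 2]. Most of our results also use the following structure.

**Assumption 2.** It holds that $f_i=f_i(x_i)$, $g_i=g_{ii}(x_i)+\sum_{j\ne i}C_{ij}x_j$ and $D_i\succ0$.

The functions $f_i$ and $g_{ii}$ may be non-convex. Under Assumption 2, $H=D$, and we define the *coupling strength* as

$$\big\|(BD^{-1}B^\top)^{-1/2}\,C\,D^{-1/2}\big\|.\tag{2}$$

SBDP is invariant under linear changes of each agent's variables and constraints. Under Assumption 2, we therefore work and measure errors in coordinates with $D=I$ and $BB^\top=I$. The strength is then $\|C\|$.

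Let $\mathcal D=(\mathcal V,\mathcal E)$ be a loopless digraph with at least one arc. A problem is *on* $\mathcal D$ if $C_{ij}\neq0$ only for arcs $j\to i$. The class $\mathcal P(\mathcal D,c)$ contains the problems on $\mathcal D$, of any dimension, that satisfy both assumptions and have strength at most $c$.

A *walk* may traverse arcs in either direction. Its *net length* is the number of forward steps minus the number of backward steps. The *height* $h$ is the supremum of the net lengths of all walks. The *depth* $d\le h$ is the supremum over walks with forward steps only, so $d<\infty$ means that $\mathcal D$ is acyclic.

If $h<\infty$, let $\ell_i\in\{0,\dots,h\}$ be the largest net length of a walk ending in $i$. Then $\ell_i=\ell_j+1$ on every arc $j\to i$. If $h=\infty$, some closed walk has nonzero net length, since otherwise net lengths would depend only on the endpoints.

**Example 1.** Three scalar agents minimize $\frac12\|x\|^2$. Agent 2 owns $x_2=ax_1$, and agent 3 owns $x_3=bx_2+b'x_1$. The *chain* $a=b=c$, $b'=0$ has $h=d=2$ and strength $c$. The *triangle* $a=1$, $b'=-b$ has $d=2$ and $h=\infty$.

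## III. Distributed Sensitivity-Based Solution

### A. SBDP with damping or extrapolation

In iteration $q$, agent $i$ computes the primal-dual solution $p_i^q$ of

$$\min_{x_i}\ f_i(x_i,x^{q-1}_{\mathcal N_i})+\sum_{j\in\mathcal N_i}(\nabla_{x_i}L_j^{q-1})^\top x_i\quad\text{s.t.}\quad g_i(x_i,x_{\mathcal N_i}^{q-1})=0.\tag{3}$$

By [1, Lemmas 1–3], this defines a $C^1$ map $p^q=\Phi(p^{q-1})$ near its fixed point $p^*$. The Jacobian at $p^*$ is

$$J=I-M^{-1}K,\qquad M=\begin{bmatrix}D&B^\top\\B&0\end{bmatrix},\qquad K=\begin{bmatrix}H&A^\top\\A&0\end{bmatrix}.\tag{4}$$

*Damping* with factors $\alpha_i\in(0,1]$ is the iteration

$$p_i^q=(1-\alpha_i)p_i^{q-1}+\alpha_i\Phi_i(p^{q-1}).\tag{5}$$

An *extrapolation* of $n$ undamped iterations is a point

$$\hat p=p^0+\sum_{q=1}^n\omega_q(p^q-p^{q-1}),\qquad\omega_q\in\mathbb R.\tag{6}$$

For a quadratic program (QP), $\Phi$ is affine. Every scheme that evaluates $\Phi$ $n$ times and forms affine combinations with scalar coefficients then returns a point (6). This includes common damping, momentum, Anderson acceleration and GMRES with preconditioner $M$.

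### B. SBDP with delayed messages

Under Assumption 2, assign an age $\tau_{ij}\geq1$ to each arc $j\to i$ and replace (3) by

$$\min_{x_i}\ f_i(x_i)+\sum_{k:\,i\to k}(\lambda_k^{q-\tau_{ki}})^\top C_{ki}x_i\quad\text{s.t.}\quad g_{ii}(x_i)+\sum_{j:\,j\to i}C_{ij}x_j^{q-\tau_{ij}}=0,\tag{7}$$

where $p^q=p^0$ for $q<0$. Ordinary SBDP has $\tau_{ij}=1$.

Let $\psi$ be holomorphic in the unit disc with real Taylor coefficients, $\psi(0)=0$ and $\psi(w_0)=1$ for some $w_0\in(0,1)$. It generates the weights

$$\omega_q=\sum_{k=q}^nw_0^k\,[w^k]\psi(w)^q,\tag{8}$$

where $[w^k]$ extracts a Taylor coefficient. For $c\ge1$ and an integer $\nu\ge1$, our main choice is

$$\psi(w)=a\,w(3-2w)\Big(\frac{1+w}{1-w}\Big)^{1/\nu},\qquad a=\frac1{120|\mathcal E|c}.\tag{9}$$

**Algorithm 1** (delayed SBDP on an acyclic digraph)

1. Let $\ell_i$ be the length of the longest directed path ending in $i$, and set $\tau_{ij}=\ell_i-\ell_j$.
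2. For $q=1,\dots,n$, every agent solves (7) and sends $p_i^q$ to its neighbors.
3. Every agent forms its part of (6), using (8) and (9) with $\nu=d$.

## IV. Algorithmic Analysis

### A. Spectrum of the Jacobian

Let both assumptions hold. For $\varepsilon\in\mathbb C$, define

$$A_\varepsilon=B+[\varepsilon^{\tau_{ij}}C_{ij}],\qquad K_\varepsilon=\begin{bmatrix}I&A_\varepsilon^\top\\A_\varepsilon&0\end{bmatrix},\qquad S_\varepsilon=A_\varepsilon A_\varepsilon^\top.\tag{10}$$

Block elimination shows that $K_\varepsilon$ is regular exactly when $S_\varepsilon$ is, and that

$$\|K_\varepsilon^{-1}\|\le1+(1+\|A_\varepsilon\|^2)\|S_\varepsilon^{-1}\|.\tag{11}$$

**Lemma 1.** Let all $\tau_{ij}=1$. A number $z\ne0$ is an eigenvalue of $J$ if and only if $S_{1/z}$ is singular. In that case $|z|\le\|C\|$.

*Proof.* The first claim follows from $M(I-\varepsilon J)=K_\varepsilon$. A unit null vector $y$ of $S_{1/z}$ satisfies

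$$z^2+2z\operatorname{Re}(y^{\mathsf H}BC^\top y)+\|C^\top y\|^2=0.$$

The discriminant is non-positive by the Cauchy–Schwarz inequality, so $|z|=\|C^\top y\|$. ∎

**Lemma 2.** Let $\mathcal D$ be acyclic, $r\in\mathbb R\setminus\{0\}$ and $b=\|A_r-B\|$. Then

$$\|A_r^\top y\|\ge(1+b)^{-d}\|y\|\quad\text{for all }y.\tag{12}$$

Suppose in addition that $\tau_{ij}=\ell_i-\ell_j$ for levels $\ell_i\in\{0,\dots,\nu\}$, and let $\varepsilon=re^{\mathrm i\theta}$. Then

$$\|S_\varepsilon^{-1}\|\le\frac{(1+b)^{2d}}{\cos\nu\theta}\qquad\text{for }|\theta|<\frac\pi{2\nu}.\tag{13}$$

If $\nu=h\ge2$ and all $\tau_{ij}=1$, then $S_\varepsilon$ is also regular for $|\theta|=\pi/(2h)$.

*Proof.* We have $A_rB^\top=I+Z$, where $\|Z\|\le b$ and $Z^{d+1}=0$. The finite Neumann series gives (12).

Let $U$ and $V$ multiply the primal and dual block of agent $i$, respectively, by $e^{\mathrm i\theta(\ell_i-\nu/2)}$. Then $A_\varepsilon=VA_rU^{-1}$, so $S_\varepsilon=VTV$ with $T=A_rU^{-2}A_r^\top$. For $v=A_r^\top y$ and $|\theta|\le\pi/(2\nu)$,

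$$\operatorname{Re}(y^{\mathsf H}Ty)=\sum_i\cos\big((2\ell_i-\nu)\theta\big)\|v_i\|^2\ge\cos(\nu\theta)\|v\|^2.\tag{14}$$

Since $V$ is unitary, (12) and (14) imply (13).

In the boundary case, suppose $Ty=0$. By (14), $v$ is supported on the levels $0$ and $h$. No constraint involves both levels, so $A_rU^{-2}v=0$ implies $A_rv=0$. Hence $\|v\|^2=y^{\mathsf H}A_rv=0$, and $y=0$. ∎

The next lemma shows that this sector cannot be enlarged. Put $\theta_h=\pi/(2h)$, with $\theta_\infty=0$.

**Lemma 3.** Let $\theta\in(\theta_h,\pi/2)$ or $\theta=\pi/2$, and let $r\in\mathbb R$. Some QP on $\mathcal D$ satisfies both assumptions and has the eigenvalues $re^{\pm\mathrm i\theta}$. Moreover:

i) For $\theta=\pi/2$, its strength can be taken as $|r|$.

ii) If $h\ge2$ and $d<\infty$, there are $\kappa\ge1$ and $\beta_0>0$, depending only on $\mathcal D$, such that for $\theta=\theta_h+\beta$ with $0<\beta\le\beta_0$, its strength can be taken at most $\kappa|r|/\beta$.

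*Proof.* See Appendix A. ∎

**Theorem 1.** Let $\Sigma$ be the set of nonzero eigenvalues of $J$ over all problems on $\mathcal D$ that satisfy both assumptions.

i) If $h=1$, then $\Sigma=\{z:\angle z=\pi/2\}$.

ii) If $2\le h<\infty$, then $\Sigma=\{z:\angle z>\pi/(2h)\}$.

iii) If $h=\infty$ and $d<\infty$, then $\Sigma=\mathbb C\setminus\mathbb R$.

iv) If $d=\infty$, then $\Sigma\supseteq\mathbb C\setminus\{0,\pm1\}$.

*Proof.* Lemmas 1–3 give everything except the real points in iv). On a directed cycle of length $t$, give the $k$-th agent a variable $\xi_k\in\mathbb C\cong\mathbb R^2$ and consider

$$\min\ \tfrac12\textstyle\sum_k|\xi_k|^2\quad\text{s.t.}\quad\xi_k=z\xi_{k-1},\quad k\in\mathbb Z/t\mathbb Z,\tag{15}$$

where the $k$-th agent owns the $k$-th constraint. For every complex $z\neq0$ with $z^t\ne1$, this QP satisfies both assumptions and has strength $|z|$. The square matrix $A_{1/z}$ is singular, so $z$ is an eigenvalue. ∎

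**Example 1 (cont.).** The kernel of $A_\varepsilon$ is spanned by $\xi=(1,\ \varepsilon a,\ \varepsilon^2ab+\varepsilon b')$, and $K_\varepsilon$ is singular exactly when $\xi^\top\xi=0$. The chain has the eigenvalues $\pm ce^{\pm\mathrm i\pi/3}$, so no common damping factor works for $c>2$. The triangle has the eigenvalues $1\pm\mathrm i\sqrt2/b+O(b^{-2})$, which approach $1$ from both sides of the real axis.

**Remark 1.** Positive definiteness is needed in Theorem 1. For the chain with $c=1$ and cost $\frac12\sum\mu_ix_i^2$, the eigenvalue condition is $\mu_1+\mu_2\varepsilon^2+\mu_3\varepsilon^4=0$. Assumption 1 only requires $\mu_1>0$ and $\sum\mu_i>0$, which allows every $z$ with $z^2\notin\mathbb R$.

### B. Damping

We say that damping factors *stabilize* a problem if the Jacobian of (5) at $p^*$ has spectral radius below one. This implies local linear convergence.

**Theorem 2.**

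i) Every problem on $\mathcal D$ satisfying Assumptions 1 and 2 is stabilized by some common factor if and only if $h=1$. In that case $\alpha=1/(1+c^2)$ stabilizes all of $\mathcal P(\mathcal D,c)$.

ii) Every problem on $\mathcal D$ satisfying Assumption 1 is stabilized by some individual factors if and only if $\mathcal D$ is acyclic.

*Proof.* See Appendix B. ∎

Statement ii) allows nonlinear couplings, indefinite Hessians and arbitrary cost couplings. It extends the result for decoupled constraints reported in [5] to the largest possible class of digraphs.

### C. Cost of extrapolation

Let $n(\mathcal D,c,\delta)$ be the least $n$ such that, for every QP in $\mathcal P(\mathcal D,c)$ and every $p^0$, some extrapolation (6) of ordinary SBDP satisfies

$$\|\hat p-p^*\|\le\delta\|p^0-p^*\|.\tag{16}$$

The weights may depend on the problem and on $p^0$, so lower bounds also cover adaptive schemes.

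**Theorem 3.** Let $c$ be sufficiently large, depending on $\mathcal D$, and let $0<\delta\le1/c$.

i) If $h<\infty$, then $n(\mathcal D,c,\delta)=\Theta(c^h\log(1/\delta))$. The weights (8), (9) with $\nu=h$ attain this order.

ii) If $h=\infty$ and $d<\infty$, then
$$e^{\Omega(c)}\le \frac{n(\mathcal D,c,\delta)}{\log(1/\delta)}\le e^{O(c^{2d+2})}.$$

iii) If $d=\infty$, then $n(\mathcal D,c,\delta)=\infty$.

*Proof.* See Appendices C and D. ∎

Adding one shortcut to a chain of three agents thus raises the cost from quadratic to exponential. Even a finite exponent need not be the depth: the path $1\to2\to3\leftarrow4\to5\to6$ has $d=2$ and $h=3$.

### D. Optimality of delayed messages

To compare with other methods, we adapt the model of Arjevani and Shamir [15]. Consider a QP with diagonal Hessian and homogeneous constraints, started at $p^0=0$. Initially, the variables with a nonzero linear cost coefficient are *reached*. In each round, a variable becomes reached if a chain of scalar constraints, all owned by one agent, joins it to a previously reached variable.

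A method is *zero-respecting* if its iterates vanish at unreached variables and at the multipliers of constraints that contain no reached variable. Local computation is unlimited. The class includes SBDP, SBDP+, Algorithm 1 and ADMM with local copies.

**Theorem 4.** Let $\mathcal D$ be acyclic, $c\ge2$ and $0<\delta\le1/c$.

i) Algorithm 1 with $n=O(c^d\log(1/\delta))$ achieves (16) for every QP in $\mathcal P(\mathcal D,c)$. When restarted at $\hat p$, it converges locally for every NLP in this class, with asymptotic factor at most $\delta$ per restart.

ii) A zero-respecting method that achieves (16) for all these QPs needs at least $\frac12c^d\log(1/\delta)$ rounds.

*Proof.* See Appendices C and E. ∎

**Example 1 (cont.).** For the triangle, Algorithm 1 holds back the messages between agents 1 and 3 for one extra iteration. The kernel vector becomes $(1,\varepsilon,0)$, and $K_\varepsilon$ is singular only at $\pm\mathrm i$, for every $b$.

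## V. Application to Distributed Optimal Control

Physical couplings are often mutual, which gives $d=\infty$. The obstruction in Theorem 3 iii) disappears if they enter through the input channel, as the spring forces do in the pendulum chain of [1]. On an arbitrary digraph, consider

$$\begin{aligned}\min\quad&\frac12\sum_{i}\Big(\|x_i^N\|_{P_i}^2+\sum_{k=0}^{N-1}\big(\|x_i^k\|_{Q_i}^2+\|u_i^k\|_{R_i}^2\big)\Big)\\ \text{s.t.}\quad&x_i^{k+1}=F_ix_i^k+G_i\Big(u_i^k+\sum_{j\ne i}E_{ij}x_j^k\Big),\qquad x_i^0\text{ given},\end{aligned}\tag{17}$$

with $Q_i,R_i\succ0$ and $P_i\succeq0$. Let $\mathcal O(\gamma)$ contain all such problems, over all networks and horizons, with $\|R^{1/2}EQ^{-1/2}\|\le\gamma$. We normalize $Q=I$ and $R=I$.

Every local solution satisfies $G_i^\top\lambda_i^k=-u_i^k$, and we initialize accordingly. SBDP then acts on $y=(x^k,u^k)_{k<N}$. In this section, $J$ is the Jacobian of that map.

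**Theorem 5.** Let $\gamma>0$.

i) The closure of the set of eigenvalues over $\mathcal O(\gamma)$ is the union of the two discs $|z\pm\mathrm i\gamma/2|\le\gamma/2$.

ii) Damping with a common factor $\alpha\in(0,1]$ is a contraction on all of $\mathcal O(\gamma)$ if $\alpha+\gamma<2$. It diverges for some problem if $\alpha+\gamma>2$.

iii) Let $\rho_n$ be the supremum, over $\mathcal O(\gamma)$ and all starting points, of the error ratio of the best extrapolation of $n\ge1$ iterations. There is a constant $C_\gamma$ such that
$$\tanh^n(\pi\gamma/4)\le\rho_n\le C_\gamma\,n^2\tanh^n(\pi\gamma/4).$$
The upper bound holds with weights that depend only on $\gamma$ and $n$.

*Proof.* See Appendix F. ∎

The sufficiency in ii) follows from a monotonicity argument of the kind used by Cohen [3]. The new information is its sharpness and what happens beyond it. For this class, the horizon restriction of [1] is absent for $\gamma<1$, is removed by damping for $\gamma<2$, and is removed by extrapolation for every $\gamma$. For large $\gamma$, the last step costs of the order of $e^{\pi\gamma/2}$ iterations per digit.

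## VI. Conclusion

The ownership of constraints decides how strongly coupled SBDP can be repaired. The height of the resulting digraph fixes the eigenvalue region and the cost of extrapolation. On acyclic digraphs, delays replace the height by the depth and give the optimal number of rounds.

The extrapolation bounds assume exact arithmetic, and their constants are not optimized. Intermediate iterates may grow, so the region of convergence for NLPs may be small. The exact growth rate in Theorem 3 ii) and the spectrum for unmatched dynamic couplings remain open.

## Appendix

### A. Proof of Lemma 3

Multiplying $C$ by $r$ multiplies $J$ by $r$. The QPs below have triangular constraints with regular diagonal blocks, so this preserves both assumptions. Since $J$ is real, it suffices to make $K_\varepsilon$ singular for $\varepsilon=e^{\mathrm i\theta}$. For $\theta=\pi/2$, take one arc $j\to i$, unit costs and the constraint $x_i=x_j$. This proves i).

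*Construction.* Take a walk $v_0,\dots,v_t$. Let $\ell_k$ be the net length of its first $k$ steps and $\sigma_k=\ell_k-\ell_{k-1}$. Regard its positions as distinct nodes of an oriented path. For weights $\mu_k\ge1$ and $a_0\in\mathbb C$, define

$$a_k=\varepsilon^{2\sigma_k}(a_{k-1}-\mu_{k-1})=\varepsilon^{2\ell_k}\Big(a_0-\sum_{j<k}\mu_j\varepsilon^{-2\ell_j}\Big).\tag{18}$$

We use one of two boundary conditions.

- *Open:* $a_0=0$ and $a_t=\mu_t$. Equivalently, $a_0=0$ and $\sum_{k=0}^t\mu_k\varepsilon^{-2\ell_k}=0$.
- *Closed:* $\mathcal D$ is acyclic, $v_t=v_0$, the nodes $0$ and $t$ are identified, and $a_t=a_0$.

Assign the flow $\sigma_k\varepsilon^{-\sigma_k}a_k$ to the arc of step $k$. Write $s_{kj}$ for the flow on an arc $j\to k$, and $I_k$, $O_k$ for the total inflow and outflow of node $k$. Step $k$ contributes $a_k$ to $\varepsilon I_k-\bar\varepsilon O_k$. It contributes $\mu_{k-1}-a_{k-1}$ to the same expression at node $k-1$. Hence, at every node,

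$$\varepsilon I_k-\bar\varepsilon O_k=\mu_k.\tag{19}$$

A node with two incoming arcs has no outgoing arc, so $\varepsilon I_k=\mu_k$ there. Therefore $I_k=0$ only if all incoming flows vanish.

For each node $k$, give agent $v_k$ a variable $\xi_k\in\mathbb C$ with cost $\frac12\mu_k|\xi_k|^2$. If $I_k\ne0$, also give it the constraint

$$-\varepsilon I_k\xi_k+\sum_{j\to k}s_{kj}\xi_j=0.$$

Unused agents receive one unconstrained variable with unit cost. On the nodes, $(B+\varepsilon C)\mathbf 1=0$ by construction. The conjugate of (19) gives $D\mathbf 1+(B^{\mathsf H}+\varepsilon C^{\mathsf H})\mathbf 1=0$.

To obtain a real QP, replace each coefficient $a+\mathrm ib$ by $\left[\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right]$. This matrix and its transpose act on $(1,-\mathrm i)^\top$ as $a+\mathrm ib$ and $a-\mathrm ib$. Thus $K_\varepsilon$ is singular for the real QP.

The normalized coupling entries have modulus $|s_{kj}|\,|I_k|^{-1}\sqrt{\mu_k/\mu_j}$. This equals $\sqrt{\mu_k/\mu_j}$ at nodes with one incoming arc and $|s_{kj}|/\sqrt{\mu_k\mu_j}$ at nodes with two. Each row and column has at most two entries, so

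$$\text{strength}\le2\max_k\max\{\mu_k,|a_k|\}.\tag{20}$$

*Existence.* Let $\theta_h<\theta<\pi/2$ and choose a walk with $\ell_t\theta>\pi/2$. The points $\varepsilon^{-2\ell}$, $0\le\ell\le\ell_t$, advance in steps of angle less than $\pi$ through a total angle greater than $\pi$. Hence $0$ is interior to the convex hull of the points $\varepsilon^{-2\ell_k}$. The open condition therefore has a strictly positive solution, which we scale so that $\mu_k\ge1$.

*Statement ii) for $h<\infty$.* Take a shortest walk of net length $h$. Then $0<\ell_k<h$ for $0<k<t$. Set $\mu_k=1$ at these nodes and $W=\sum_{0<k<t}e^{\mathrm i\theta(h-2\ell_k)}$. After multiplication by $\varepsilon^h$, the open condition reads

$$(\mu_0+\mu_t)\sin h\beta=\operatorname{Re}W,\qquad(\mu_t-\mu_0)\cos h\beta=\operatorname{Im}W.$$

As $\beta\to0$, $\operatorname{Re}W$ has a positive limit because $|h-2\ell_k|\le h-2$. For small $\beta$, the weights $\mu_0,\mu_t$ are thus at least one and of order $1/\beta$. Now (18) and (20) give the claim.

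*Statement ii) for $h=\infty$.* Take a closed walk with $\ell_t\ne0$ and all $\mu_k=1$. For small $\beta=\theta$, the closed condition has a solution with $|a_0|\le t/|\varepsilon^{2\ell_t}-1|=O(1/\beta)$. Again (18) and (20) apply. ∎

### B. Proof of Theorem 2

i) Common damping maps an eigenvalue $z$ to $1-\alpha+\alpha z$. If $h=1$, then $z\in\mathrm i[-c,c]$, and the stated $\alpha$ gives modulus at most $c/\sqrt{1+c^2}$. If $h\ge2$, Theorem 1 provides an eigenvalue with $\operatorname{Re}z>1$, which no $\alpha>0$ stabilizes.

ii) If there is a directed cycle, take (15) with $z=2$. The damped primal iteration is autonomous. Its matrix is nonnegative with row sums $1+\alpha_k>1$, so it is unstable.

Now let $\mathcal D$ be acyclic, and number the agents so that $j\to i$ implies $j<i$. Let $K_{\ge k}$ be the principal submatrix of $K$ for the agents $i\ge k$. Its constraint matrix is block triangular with diagonal blocks $B_i$, so it has full row rank. Its primal null vectors, extended by zero, lie in $\ker A$. By Assumption 1, $K_{\ge k}$ is therefore regular.

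The linearized constraints of agent $k$ involve no later agent. The Schur complement of $K_{\ge k+1}$ in $K_{\ge k}$ thus has the form

$$\tilde K_k=\begin{bmatrix}\tilde H_k&B_k^\top\\B_k&0\end{bmatrix}.$$

Here $x_k^\top\tilde H_kx_k=x^\top Hx$, where $x$ extends $x_k$ by zero for earlier agents and by the solution of the eliminated equations for later agents. If $B_kx_k=0$, then $Ax=0$. Hence $\tilde H_k$ is positive definite on $\ker B_k$.

Let $M_k$ be agent $k$'s block of $M$. An eigenvector of $M_k^{-1}\tilde K_k$ with eigenvalue $\zeta\ne1$ has a primal part $x_k\in\ker B_k\setminus\{0\}$, and

$$\zeta=\frac{x_k^{\mathsf H}\tilde H_kx_k}{x_k^{\mathsf H}D_kx_k}>0.$$

So all eigenvalues of $M_k^{-1}\tilde K_k$ are positive.

We choose $t_i>0$ by backward induction so that $X_k=\operatorname{diag}(t_iM_i^{-1})_{i\ge k}K_{\ge k}$ has its spectrum in the open right half-plane. For the last agent, any value works. As $t_k\to0$, one group of eigenvalues of $X_k$ tends to the spectrum of $X_{k+1}$. With $m$ the size of $M_k$,

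$$t_k^{-m}\det(X_k-t_k\zeta I)\to\det X_{k+1}\,\det(M_k^{-1}\tilde K_k-\zeta I)$$

locally uniformly in $\zeta$. The remaining $m$ eigenvalues are therefore $t_k(\zeta+o(1))$ with $\zeta>0$, and a small $t_k$ completes the step.

Finally, $\alpha_i=\alpha t_i$ gives the Jacobian $I-\alpha X_1$, which is stable for small $\alpha>0$. ∎

### C. Upper bounds in Theorems 3 and 4

*Summation.* For a QP, let $e^q=p^q-p^*$ and write $K_\varepsilon=M+\sum_{k\ge1}\varepsilon^kN_k$. Iteration (7) reads $Me^q+\sum_kN_ke^{q-k}=0$. Subtracting consecutive equations and using $e^q=e^0$ for $q<0$ gives, for small $\varepsilon$,

$$Y(\varepsilon):=e^0+\sum_{q\ge1}\varepsilon^q(e^q-e^{q-1})=e^0-\varepsilon K_\varepsilon^{-1}Ke^0.$$

The right-hand side continues $Y$ as a rational function with $Y(1)=0$.

Suppose $w_0<s<1$ and $K_{\psi(w)}$ is regular for $|w|\le s$. The Taylor series of $Y\circ\psi$ then converges to $0$ at $w_0$. By (8), its partial sum through degree $n$ is $\hat p-p^*$. Cauchy's estimate for the tail gives

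$$\|\hat p-p^*\|\le\frac{(w_0/s)^{n+1}}{1-w_0/s}\max_{|w|=s}\|Y(\psi(w))\|.\tag{21}$$

*Theorems 3 i) and 4 i).* The level hypothesis of Lemma 2 holds with $\nu=h$ and $\nu=d$, respectively. Take $\psi$ from (9) and $s=1-a^\nu/2$. Since $w(3-2w)\ge1$ on $[\frac12,1]$, we have $\psi(1-a^\nu)\ge1$. We can thus choose $w_0\le1-a^\nu\le s^2$. For $|w|\le s$, the number $\varepsilon=\psi(w)$ satisfies $|\varepsilon|\le5a(4a^{-\nu})^{1/\nu}\le20$.

If $|1-w|\ge1/(4\nu)$, then $|\varepsilon|\le5a(8\nu)^{1/\nu}\le40a$. Hence $\|A_\varepsilon-B\|\le|\mathcal E|c|\varepsilon|\le1/3$ and $\|S_\varepsilon-I\|\le7/9$.

Otherwise, put $y=1-w$ and $g=w(3-2w)=1+y-2y^2$. Then $|g-1|\le3/(8\nu)$, so $|\arg g|\le\pi/(4\nu)$. Moreover, $\operatorname{Im}g=-(1-4\operatorname{Re}y)\operatorname{Im}w$, so the arguments of $g$ and $(1+w)/(1-w)$ have opposite signs or vanish. Since

$$\cos\arg\frac{1+w}{1-w}=\frac{1-|w|^2}{|1-w^2|}\ge1-s,$$

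we obtain $|\arg\varepsilon|<\pi/(2\nu)$ and $\cos(\nu\arg\varepsilon)\ge a^\nu/2$. Thus (13) applies.

In both cases, (11) gives $\|K_\varepsilon^{-1}\|\le c^{O(1)}$. By (21) and $w_0/s\le s$,

$$\|\hat p-p^*\|\le c^{O(1)}e^{-na^\nu/2}\|e^0\|.$$

For $\delta\le1/c$, it suffices to take $n=O(c^\nu\log(1/\delta))$.

For an NLP, the map $p^0\mapsto\hat p$ is $C^1$ near its fixed point $p^*$. Its derivative there is the linear map just estimated, which has norm at most $\delta$. Local convergence follows.

*Theorem 3 ii).* For real $|r|\le2$, (12) and $S_0=I$ give $\|S_r^{-1}\|\le(1+2c)^{2d}$. Also $\|S_{r+\mathrm iy}-S_r\|=O(c^2|y|)$ for $|y|\le1$. Hence $\|K_\varepsilon^{-1}\|\le c^{O(1)}$ on a rectangle $|\operatorname{Re}\varepsilon|\le2$, $|\operatorname{Im}\varepsilon|\le\eta$ with $\eta=\Theta(c^{-2d-2})$. Choose

$$\psi(w)=\frac{4\eta}\pi\operatorname{artanh}w,\qquad w_0=\tanh\frac\pi{4\eta},\qquad s=\tanh\frac\pi{2\eta}.$$

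Then $\psi$ maps $|w|\le s$ into the rectangle, and $1-w_0/s=(1-w_0^2)/2\ge\frac12e^{-\pi/(2\eta)}$. The upper bound follows from (21). ∎

### D. Lower bounds in Theorem 3

The error of (6) is $P(J)e^0$, where $P$ is a real polynomial of degree at most $n$ with $P(1)=1$. For a compact set $\Gamma$ with more than $n$ points, let $m_n(\Gamma)$ be the minimum of $\max_\Gamma|P|$ over these polynomials. The following reduction is the standard one for normal matrices [14].

**Lemma 4.** If every point of $\Gamma$ is an eigenvalue for some QP in $\mathcal P(\mathcal D,c)$, then there are one such QP and one $e^0\ne0$ with $\|P(J)e^0\|\ge m_n(\Gamma)\|e^0\|$ for all admissible $P$.

*Proof.* At a minimizer of the convex function $P\mapsto\max_\Gamma|P|^2$, zero is a convex combination of finitely many active gradients. This gives points $z_k\in\Gamma$ and probabilities $\pi_k$ with $\sum_k\pi_k|P(z_k)|^2\ge m_n(\Gamma)^2$ for all admissible $P$.

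For each $k$, take two copies of a QP with a unit eigenvector $v_k$ for $z_k$. Give them the initial errors $\sqrt{\pi_k}\operatorname{Re}v_k$ and $\sqrt{\pi_k}\operatorname{Im}v_k$. The direct sum of all copies lies in $\mathcal P(\mathcal D,c)$. It has $\|e^0\|=1$ and $\|P(J)e^0\|^2=\sum_k\pi_k|P(z_k)|^2$. ∎

It remains to choose $\Gamma$ and bound $m=\max_\Gamma|P|$ from below. By Lemma 3 i), we may always include $\mathrm i[-c,c]$. Bernstein's inequality states that a polynomial of degree at most $n$, bounded by one on $[-1,1]$, is bounded by $(|\zeta|+\sqrt{1+|\zeta|^2})^n\le e^{n|\zeta|}$ at $\zeta\in\mathbb C$. Hence

$$\log|P(z)|\le\log m+n|z|/c.\tag{22}$$

*Case $h=1$.* Setting $z=1$ gives $m\ge e^{-n/c}$.

*Case $2\le h<\infty$.* Shrink $\beta_0$ so that $\beta_0\le\frac12\sin\theta_h$, and put $R=\beta_0c/\kappa\le c$. By Lemma 3 ii), $\Gamma$ may include the curves

$$z=Rre^{\pm\mathrm i(\theta_h+\beta_0r)},\qquad0\le r\le1.$$

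For large $c$, they and an arc of $|z|=R$ enclose the point $1$. On the enclosed region, consider the harmonic function

$$u(z)=\operatorname{Re}\Big(\frac z{R+z}\Big)^h.$$

On the upper curve, $\arg z\ge\arg(R+z)\ge\frac r2\sin\theta_h\ge\beta_0r$. So $\arg\frac z{R+z}\in[0,\theta_h]$, and by symmetry $u\ge0$ on both curves.

On the arc, $z/(R+z)$ has modulus at least $\frac12$ and argument at most $\frac34\theta_h$ in absolute value. There $u\ge u_0:=2^{-h}\cos(3\pi/8)$.

By (22), $\log|P|\le\log m+nu/u_0$ on the whole boundary. The maximum principle at $z=1$ gives $m\ge\exp(-nR^{-h}/u_0)$. Thus $m\le\delta$ requires $n=\Omega(c^h\log(1/\delta))$.

*Case $h=\infty$, $d<\infty$.* Consider the half-strip $\operatorname{Re}\varepsilon\ge\frac12$, $|\operatorname{Im}\varepsilon|\le\kappa/c$. On its horizontal sides, $\beta=|\arg\varepsilon|$ satisfies $\beta\le2\kappa/c\le\beta_0$ and $\kappa/(\beta|\varepsilon|)\le c$. By Lemma 3 ii), $\Gamma$ may include the reciprocals of these sides.

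The harmonic function $u(\varepsilon)=\operatorname{Re}\exp(-c(\varepsilon-\frac12)/\kappa)$ is positive on the half-strip. It exceeds $\frac12$ on the vertical side, where $|1/\varepsilon|\le2\le c$. The subharmonic function $\log|P(1/\varepsilon)|-2nu(\varepsilon)$ is bounded above, and by (22) it is at most $\log m$ on the boundary. The maximum principle at $\varepsilon=1$ gives

$$m\ge\exp\big(-2ne^{-c/(2\kappa)}\big).$$

*Case $d=\infty$.* By (15), $\Gamma$ may include a small circle around $1$. The maximum principle gives $m\ge1$ for every $n$. ∎

### E. Proof of Theorem 4 ii)

Take a directed path $v_0\to\dots\to v_d$ and indices $k=1,\dots,N$. Agent $v_0$ has variables $u_k,u_k'$ and constraints $(u_k-u_k')/\sqrt2=0$. Agent $v_j$, $j\ge1$, has variables $y_k^j$ and constraints

$$y_k^1=c(u_k'-u_{k+1})/\sqrt2,\qquad y_k^j=cy_k^{j-1}\quad(j\ge2),$$

where $u_{N+1}=0$. The cost is $\frac12\|x\|^2-u_1$, and the strength is $c$.

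After one round, only variables of index $1$ are reached. Each further round raises the largest reached index by at most one. After $n$ rounds, all variables and multipliers of index $k>n$ therefore vanish.

With $\chi=\frac12\sum_{j=1}^dc^{2j}$, eliminating the constraints leaves the cost

$$\sum_ku_k^2+\frac\chi2\sum_k(u_k-u_{k+1})^2-u_1.$$

Its minimizer is a nonzero multiple of $\sinh(\eta(N+1-k))$, where $\cosh\eta=1+1/\chi$. In particular, $\eta\le2c^{-d}$.

The constraints, together with stationarity in $y_k^j$ and $u'_k$, express all components of $p^*$ of index $k$ as one fixed linear function of $(u_k,u_{k+1})$. As $N\to\infty$, the relative norm of the components of index $k>n$ thus tends to $e^{-\eta n}$. Hence (16) requires $n\ge\eta^{-1}\log(1/\delta)\ge\frac12c^d\log(1/\delta)$. ∎

### F. Proof of Theorem 5

*An energy inequality.* Let $y=(x,u)=Jy'$ with $y'=(x',u')$, and put $v=u+Ex'$. In error variables, $x=\mathcal Gv$ for a real matrix $\mathcal G$. The terminal cost is $\frac12v^\top Wv$ with $W\succeq0$, and the sensitivity terms sum to $-u'^\top Ex$. Stationarity in $v$ reads

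$$u+\mathcal G^\top(x-E^\top u')+Wv=0.\tag{23}$$

This linear relation extends to complex vectors. Multiplying by $v^{\mathsf H}$ and taking real parts gives

$$\|Jy'\|^2\le\operatorname{Re}\big((Jy')^{\mathsf H}Zy'\big),\qquad Z=\begin{bmatrix}0&E^\top\\-E&0\end{bmatrix},\quad\|Z\|\le\gamma.\tag{24}$$

If $(I-\varepsilon J)y'=f$, insert $y'=f+\varepsilon y$ into (24). Since $y^{\mathsf H}Zy$ is imaginary, $\|y\|\le\gamma\|f\|+\gamma|\operatorname{Im}\varepsilon|\,\|y\|$. Hence

$$\|(I-\varepsilon J)^{-1}\|\le1+\frac{\gamma|\varepsilon|}{1-\gamma|\operatorname{Im}\varepsilon|}\qquad\text{for }|\operatorname{Im}\varepsilon|<1/\gamma.\tag{25}$$

*Statement i).* By (25), every nonzero eigenvalue satisfies $|\operatorname{Im}(1/z)|\ge1/\gamma$, which describes the two discs.

Conversely, take two scalar agents with unit weights and $x_i^{k+1}=g(u_i^k+\gamma x_j^k)$, where $g\in\mathbb R\setminus\{0\}$. Restrict to trajectories that agree for both agents. Let $T$ be the $N\times N$ lower shift and $b=\varepsilon\gamma g$. With $y'=\varepsilon y$, (23) becomes

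$$\big(g^2I+(I-bT^\top)(I-bT)\big)v=0.$$

Set $b=b(\varphi)=\cos\varphi+\mathrm i\sqrt{g^2+\sin^2\varphi}$, using the branch near $0$ with $b(0)=1+\mathrm ig$. Then $1+g^2+b^2=2b\cos\varphi$. The vector $v_k=\sin k\varphi$, $k=1,\dots,N$, solves the system if

$$\sin((N+1)\varphi)-b(\varphi)\sin(N\varphi)=0.$$

For $\varphi=\xi/N$, the left-hand side tends locally uniformly to $-\mathrm ig\sin\xi$. Hurwitz's theorem gives zeros $\xi_N\to\pi$, and thus eigenvalues with $1/z\to(1/g+\mathrm i)/\gamma$. Varying $g$ and conjugating gives a dense subset of both circles. Decreasing $\gamma$ fills the discs.

*Statement ii).* For real $y'$, (24) says $\|Jy'-\frac12Zy'\|\le\frac12\|Zy'\|$. Also $Zy'$ is orthogonal to $y'$. Therefore

$$\|(1-\alpha)I+\alpha J\|\le\sqrt{(1-\alpha)^2+\alpha^2\gamma^2/4}+\alpha\gamma/2.$$

The right-hand side is below one if $\alpha+\gamma<2$ and above one if $\alpha+\gamma>2$. It also equals the maximum of $|1-\alpha+\alpha z|$ over the discs. In the second case, i) thus provides a divergent problem.

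*Statement iii).* Here $Y(\varepsilon)=(1-\varepsilon)(I-\varepsilon J)^{-1}e^0$. For large $n$, apply (21) with

$$\psi(w)=\frac4{\pi\gamma}\operatorname{artanh}w,\qquad w_0=\tanh\frac{\pi\gamma}4,\qquad s=1-\frac1n.$$

For $|w|\le s$, we have $\gamma|\psi|=O(\log n)$ and $1-\gamma|\operatorname{Im}\psi|\ge1-\frac4\pi\arctan s\ge\frac2{\pi n}$. By (25), the error ratio is at most a $\gamma$-dependent multiple of $n(\log n)^2w_0^n$. Small $n$ are absorbed into $C_\gamma$.

For the lower bound, let $\Gamma$ be the two circles. The function $\tanh^n(\pi\gamma\varepsilon/4)\,P(1/\varepsilon)$ is bounded and holomorphic on the strip $|\operatorname{Im}\varepsilon|\le1/\gamma$. Its first factor has modulus one on the boundary. The maximum principle at $\varepsilon=1$ gives $m_n(\Gamma)\ge w_0^n$.

The construction in i) works for all large $N$. It therefore yields finite sets $\Gamma'$ of eigenvalues, each set with a common horizon, that converge to $\Gamma$ in Hausdorff distance. Since the polynomials of degree at most $n$ form a finite-dimensional space, $m_n(\Gamma')\to m_n(\Gamma)$. Problems in $\mathcal O(\gamma)$ with a common horizon are closed under direct sums, so the proof of Lemma 4 gives $\rho_n\ge m_n(\Gamma')$. Passing to the limit completes the proof. ∎
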